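\documentclass[12pt]{article}
\usepackage{mathrsfs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\Hlim}{\operatorname{Hlim}}
\newcommand{\NT}{\mathscr{N}_T}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\quad}
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Compact classes of open sets with arbitrarily sharp exterior cusps and shape optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We replace the cone in the uniform exterior cone condition by a fixed cusp with a straight axis. The cusp may be arbitrarily sharp, and its direction may change freely along the boundary. The resulting class of open subsets of a bounded domain in $\R^k$ is compact under the Hausdorff distance. For $1<p<k$ we prove that the tracking problem for Dirichlet equations of $p$-Laplace type has a solution in this class, for every cusp and all data, if and only if $p>\max\{k/2,k-2\}$. For linear equations, every cusp works in $\R^3$ and some cusp fails in each dimension $k\ge4$. The main step is that in this range, and only there, quasi every point is a Lebesgue point of a $W^{1,p}$ function along all lines through it at once. We also find the sharp range when the axis is replaced by an $m$-dimensional simplex, and we disprove, for $k\geq3$, an existence theorem stated by Yang.
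\end{abstract}

\section{Introduction}

Existence proofs for optimal shapes with Dirichlet conditions often rest on a class of open sets which is compact for the Hausdorff distance and on which the state is continuous. The standard classes are of three kinds. The first consists of sets whose boundary is locally a graph, as in the uniform cone, segment and cusp properties (see \cite{Ch}, \cite{DZ}, \cite{LNT}). There the cusp may be very sharp, but one direction must serve a whole neighbourhood. In the second kind no direction is fixed, but the complement must be thick at every boundary point, as in the exterior cone, flat cone, capacity density and uniform Wiener conditions (see \cite{BB}, \cite{BZ1}, \cite{BZ2}, \cite{GLM}). The third kind is topological, as in \v{S}ver\'ak's planar theorem \cite{Sv}.

Yang \cite{Y} introduced a compact class $\mathscr C_{M,R}$, defined by a quantitative form of connectedness, and stated an existence theorem for it in every dimension. The argument uses two assertions about a Hausdorff limit $\Omega$: the limit of the states vanishes almost everywhere outside $\overline\Omega$, and such a function belongs to $H^1_0(\Omega)$. Both need information about the exterior, and we shall see that the existence theorem is false as stated.

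In this work we ask how little of the exterior is enough. We give up the fixed direction and the thickness at the same time, and we determine exactly when existence survives.

Let $B^*\subset\R^k$ be a bounded domain, $1<p<k$ and $p'=p/(p-1)$. Let $A$ be a bounded, measurable, symmetric and uniformly positive definite matrix field on $B^*$, and let $f\in W^{-1,p'}(B^*)$, $g\in L^p(B^*)$. For an open set $\Omega\subset B^*$ we denote by $u_\Omega$ the minimizer in $W^{1,p}_0(\Omega)$ of
$$
\mathcal F(u)=\frac1p\int_{B^*}\langle A\nabla u,\nabla u\rangle^{p/2}dx-\langle f,u\rangle ,
$$
extended by zero to $\R^k$. For $p=2$ it solves $-\operatorname{div}(A\nabla u)=f$ in $\Omega$. Given a class $\mathscr O$ of open subsets of $B^*$, the shape optimization problem is
$$
\inf_{\Omega\in\mathscr O}J(\Omega),\qquad J(\Omega)=\frac1p\int_{B^*}|u_\Omega-g|^pdx. \eqno{(P)}
$$

We now define our classes. Fix an integer $1\le m\le k-1$. A point is {\it $m$-accessible} from an open set $G$ if it is a vertex of an $m$-dimensional simplex whose relative interior lies in $G$. An {\it $m$-blade} is a bounded open set $T\subset\R^k$ from which the origin is $m$-accessible. For example, the cusp
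$$
\{(t,y)\in\R\times\R^{k-1};\ 0<t<1,\ |y|<\chi(t)\}
$$
is a $1$-blade for every bounded continuous $\chi>0$, however fast $\chi(t)$ tends to zero with $t$. For an $m$-blade $T$, let $\NT$ be the class of open sets $\Omega\subset B^*$ such that
$$
\mbox{for each }x\in\partial\Omega\mbox{ there is an orthogonal map }O\mbox{ with }(x+OT)\cap\Omega=\emptyset .
$$
Nothing is assumed about the dependence of $O$ on $x$. We write $\rho(\Omega_1,\Omega_2)$ for the Hausdorff distance between $\overline{B^*}\setminus\Omega_1$ and $\overline{B^*}\setminus\Omega_2$, and $\Hlim$ for the corresponding limit. The space $(\NT,\rho)$ is always compact (Theorem 2.1). Existence is governed by the condition
$$
k-m<\min\{p+1,\ 2p-1\}. \eqno{(*)}
$$
Our main results are the following two theorems.

\head{Theorem 4.1} Assume $(*)$ and let $T$ be any $m$-blade. Then $\Omega\mapsto u_\Omega$ is continuous from $(\NT,\rho)$ to $W_0^{1,p}(B^*)$, and $(P)$ has a solution in every nonempty closed subclass of $\NT$.

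\head{Theorem 5.1} Assume that $(*)$ fails, and let $A$ be the identity and $f=1$. There are a ball $B^*$, an $m$-blade $T$ and $g\in W^{1,p}_0(B^*)$ such that $(P)$ has no solution in $\NT$. For $m=1$, $T$ is a cusp of revolution.

\medskip
For $p=2$, condition $(*)$ reads $m\ge k-2$. Thus in $\R^3$ any cusp can replace the exterior cone, even Lebesgue's spine, while in $\R^4$ this is false. For cusps in $\R^3$ and general $p$ the condition is $p>3/2$.

When $p>k-m$ the simplex itself has positive capacity, and Theorem 4.1 follows from the capacity density condition. The new range is $p\le k-m$. There, for thin $T$, a set of $\NT$ can have boundary points which violate Wiener's criterion and near which the boundary is not a graph. Two spines meeting at their tips give the simplest example.

Since no barrier is available at such points, we use a fine property of Sobolev functions instead. A {\it disc} with center $x$ and radius $r$ is the intersection of the open ball $B(x,r)$ with an $m$-dimensional plane through $x$. Let $\mu_D$ be the uniform probability measure on a disc $D$, and put
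$$
\mathcal Mu(x)=\sup\Big\{\int|u|\,d\mu_D;\ D\mbox{ is a disc with center }x\Big\}.
$$
Below, $\cp$ is the $p$-capacity, ``q.e.'' means outside a set of zero capacity, and Sobolev functions are identified with Borel quasicontinuous representatives.

\head{Theorem 3.1} Assume $(*)$ and let $u\in W^{1,p}(\R^k)$.

(a) $\cp\{\mathcal Mu>\lambda\}\le C(k,m,p)\lambda^{-p}\|\nabla u\|_p^p$ for all $\lambda>0$.

(b) For q.e.\ $x$, $\int|u-u(x)|\,d\mu_D\to0$ as $r\to0$, uniformly over all discs $D$ with center $x$ and radius $r$.

(c) If $u=0$ a.e.\ in an open set $G$, then $u=0$ q.e.\ on the set of points that are $m$-accessible from $G$.

\medskip
Each of (a), (b), (c) is false when $(*)$ fails (Remark 5.1). Part (c) gives a criterion for stability in the sense of Keldysh \cite{Ke} with no quantitative hypothesis: a bounded open set in $\R^3$ is stable if each boundary point can be reached from the exterior along a segment (Corollary 3.1).

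The closest results known to us are these. Haj\l asz and Liu \cite{HL} obtain Lebesgue points q.e.\ for averages over the dilates of one fixed measure. Differentiation of Besov functions along arbitrarily oriented rectangles, with bounds for the exceptional sets, is studied in \cite{AFN}, \cite{Na}, \cite{Mu}. Keleti \cite{Kel} shows that extending segments to lines preserves the Hausdorff dimension of their union when that dimension is below $2$, and H\'era, Keleti and M\'ath\'e \cite{HKMa} treat planes. Statements about dimension do not decide the present question, which concerns sets of the critical dimension $k-p$. In particular they do not detect the threshold $p=3/2$ in $\R^3$.

Our proof combines an overlap estimate in the style of C\'ordoba \cite{Co}, Wolff's inequality \cite{HW}, and a nonlinear version of the Kolmogorov--Seliverstov--Plessner argument (see \cite{Z}, Chapter XIII). The counterexamples use Nikodym's set \cite{Ni} and a construction of Venetian blind type. The loss of existence through dense obstacles of small capacity is a classical mechanism (see \cite{BB}, \cite{HP}). It also gives the correction to \cite{Y} announced above (Theorem 5.2).

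\section{Compactness of $\NT$}

The following facts can be found in \cite{BB}, \cite{HP}.

\head{Lemma 2.1} The open subsets of $B^*$ form a compact metric space under $\rho$. If $\Omega=\Hlim\Omega_n$, then every compact subset of $\Omega$ lies in $\Omega_n$ for all large $n$, and every $x\in\R^k\setminus\Omega$ is a limit of points $y_n\notin\Omega_n$.

\head{Lemma 2.2} Let $\Omega_n\in\NT$, $\Omega=\Hlim\Omega_n$ and $x\in\R^k\setminus\Omega$. There is an open set $U$, either a ball centered at $x$ or a set $x+OT$ with $O$ orthogonal, such that every compact subset of $U$ is disjoint from $\Omega_n$ for infinitely many $n$.

\head{Proof} If $\dist(x,\Omega_n)$ does not tend to zero, a small ball will do. Otherwise $x$ is a limit both of points in $\Omega_n$ and of points outside $\Omega_n$, hence of points $x_n\in\partial\Omega_n$. Choose $O_n$ with $(x_n+O_nT)\cap\Omega_n=\emptyset$, and pass to a subsequence with $O_n\to O$. If $K\subset x+OT$ is compact, the sets $O_n^{-1}(K-x_n)$ converge to a compact subset of the open set $T$. So $K\subset x_n+O_nT$ for large $n$ in the subsequence. \done

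\head{Theorem 2.1} For every $m$-blade $T$, the space $(\NT,\rho)$ is compact.

\head{Proof} By Lemma 2.1 it suffices to show that $\NT$ is closed. Let $\Omega=\Hlim\Omega_n$ with $\Omega_n\in\NT$, let $x\in\partial\Omega$, and take $U$ from Lemma 2.2. By Lemma 2.1, $U\cap\Omega=\emptyset$. Hence $U$ is not a ball centered at $x$, and so $U=x+OT$. \done

\section{Lebesgue points along all planes}

From now on
$$
s=k-p,\qquad q=\frac1{p-1},\qquad Q=\max\{1,q\},\qquad \kappa=m+\frac1Q-s .
$$
Condition $(*)$ says exactly that $\kappa>0$. Measures are finite positive Borel measures, and $c,C$ denote positive constants. Let $I$ be convolution with $|x|^{1-k}$, and put
$$
\cp(Z)=\inf\{\|\phi\|_p^p;\ \phi\ge0,\ I\phi\ge1\mbox{ on }Z\},\qquad
W^\mu(x)=\int_0^\infty\Big(\frac{\mu(B(x,h))}{h^s}\Big)^q\frac{dh}h .
$$
Sets of zero capacity are called {\it polar}. We take the next lemma from \cite{AH}, Chapters 2, 4, 5, 6 and 9. Part (iv) goes back to \cite{HW}.

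\head{Lemma 3.1} (i) The capacity is countably subadditive. The capacity of an open set is the supremum of the capacities of its compact subsets. For compact $K$,
$$
\cp(K)^{1/p}=\sup\{\nu(K);\ \nu\mbox{ is supported in }K,\ \|I\nu\|_{p'}\le1\}.
$$

(ii) A set $Z$ is polar if and only if $I\phi=\infty$ on $Z$ for some $0\le\phi\in L^p$. This holds if and only if there are functions of arbitrarily small norm in $W^{1,p}(\R^k)$, each equal to $1$ a.e.\ on an open set containing $Z$.

(iii) Let $u\in W^{1,p}(\R^k)$. Then $|u|\le CI|\nabla u|$ q.e. If $u=0$ a.e.\ in an open set, then $u=0$ q.e.\ in it. For open $\Omega$, $u\in W^{1,p}_0(\Omega)$ if and only if $u=0$ q.e.\ outside $\Omega$.

(iv) For every measure $\mu$ we have $c\int W^\mu d\mu\le\|I\mu\|_{p'}^{p'}\le C\int W^\mu d\mu$, and the set $\{W^\mu=\infty\}$ is polar.

\medskip
The flatness of the discs enters only through the following estimate. We write $tD$ for the concentric dilate of $D$.

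\head{Lemma 3.2} Let $D$ be a disc with center $y$ and radius $r$, and let $D'$ be a disc of radius $r'\ge r$. For $h>0$ put $v(z)=\mu_{D'}(B(z,h))$. Then
$$
\|v\|_{L^Q(\mu_D)}\le C\sum_{n\ge0}2^{-n(m+1/Q)}\mu_{4D'}(B(y,2^nh)).
$$

\head{Proof} If $h\ge r$, then $v\le4^m\mu_{4D'}(B(y,2h))$ on $D$, and we are done. So let $h<r$. We may assume that $v(z_0)>0$ for some $z_0\in D$. Let $\Pi$ be the plane of $D'$, let $y'$ be the projection of $y$ on $\Pi$, and put $w=|y-y'|$. Since $\dist(y,D')<r+h<2r'$, we have $w<2r'$ and $y'\in3D'$.

Let $n\ge1$ be the least integer with $2^nh\ge2w$. Then $2^nh<8r'$. Hence the disc in $\Pi$ with center $y'$ and radius $2^{n-3}h$ lies in $4D'\cap B(y,2^nh)$. It follows that
\begin{equation}\label{height}
v(z)\le(h/r')^m\le32^m\,2^{-nm}\mu_{4D'}(B(y,2^nh))\qquad\mbox{for all }z.
\end{equation}

It remains to show that $\mu_D\{v>0\}\le C2^{-n}$. This is trivial for $n\le2$. For $n\ge3$ we have $w>2^{n-2}h\ge2h$. The affine function $a(z)=\langle z-y',y-y'\rangle/w$ is $1$-Lipschitz and vanishes on $\Pi$, so $|a|<h$ wherever $v>0$. As $a(y)=w$ and $|a(z_0)|<w/2$, the gradient of $a$ along $D$ has length at least $w/(2r)$. Thus $D\cap\{v>0\}$ lies in a slab of width $4hr/w$ in the plane of $D$, and its measure is at most $Ch/w\le C2^{-n}$. Together with (\ref{height}) this proves the lemma. \done

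Next we show that spreading each point of a measure over a disc, of any size and direction, increases the energy by at most a constant factor.

\head{Lemma 3.3} Assume $(*)$. Let $\nu$ be a measure, and let $D_x$ be a disc with center $x$ such that $D_x-x$ takes finitely many values, each on a Borel set. Put $\sigma=\int\mu_{D_x}d\nu(x)$. Then
$$
\|I\sigma\|_{p'}\le C(k,m,p)\|I\nu\|_{p'} .
$$

\head{Proof} $1^\circ.$ {\it Truncated energies.} For $j\in\mathbb Z$ let $\mathcal D_j$ be a grid of half-open cubes of diameter $2^j$. Fix $l\in\mathbb Z$, and for a measure $\mu$ put
$$
\Theta_j^\mu(x)=2^{-js}\mu(B(x,2^j)),\qquad
\mathcal E_l(\mu)=\sum_{j\ge l}2^{-jsq}\sum_{\Delta\in\mathcal D_j}\mu(\Delta)^{1+q}.
$$
Since $s>0$,
\begin{equation}\label{apriori}
\mathcal E_l(\mu)\le C2^{-lsq}\mu(\R^k)^{1+q}.
\end{equation}
If $x\in\Delta\in\mathcal D_j$, then $B(x,2^j)$ contains $\Delta$ and is covered by a bounded number of cubes near $\Delta$. By H\"older's inequality and $1+q=p'$ we get
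\begin{equation}\label{holder}
\mathcal E_l(\mu)\le\sum_{j\ge l}\int(\Theta_j^\mu)^qd\mu,\qquad
\sum_{j\ge l}\int(\Theta_j^\mu)^qd\nu\le C\,\mathcal E_l(\mu)^{1/p}\mathcal E_l(\nu)^{1/p'}
\end{equation}
for any two measures. By Lemma 3.1(iv), $\sup_l\mathcal E_l(\mu)$ is therefore comparable to $\|I\mu\|_{p'}^{p'}$.

$2^\circ.$ {\it Ordering the discs by size.} Let $r_x$ be the radius of $D_x$, and put
$$
\sigma^y=\int_{\{x;\ r_x\ge r_y\}}\mu_{D_x}d\nu(x),\qquad \sigma_i=\int\mu_{4^iD_x}d\nu(x)\quad(i\ge0).
$$
For finitely many numbers $b_i\ge0$, telescoping gives
$$
\Big(\sum_ib_i\Big)^{1+q}\le(1+q)\sum_ib_i\,(b_1+\dots+b_i)^q .
$$
Group the discs by radius, in decreasing order. For each cube $\Delta$ we obtain
$$
\sigma(\Delta)^{1+q}\le(1+q)\int\mu_{D_y}(\Delta)\,\sigma^y(\Delta)^q\,d\nu(y).
$$
Summing over the cubes,
\begin{equation}\label{order}
\mathcal E_l(\sigma)\le(1+q)\int\sum_{j\ge l}\Big(\int(\Theta_j^{\sigma^y})^qd\mu_{D_y}\Big)d\nu(y).
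\end{equation}

$3^\circ.$ {\it The estimate on one disc.} Every disc that contributes to $\sigma^y$ is at least as large as $D_y$. We use $q\le Q$, then Minkowski's inequality in $L^Q(\mu_{D_y})$, and then Lemma 3.2:
$$
\Big(\int(\Theta_j^{\sigma^y})^qd\mu_{D_y}\Big)^{1/q}
\le C\sum_{n\ge0}2^{-n\kappa}\Theta_{j+n}^{\sigma_1}(y)
\le C\sup_{n\ge0}2^{-n\kappa/2}\Theta_{j+n}^{\sigma_1}(y).
$$
Here we used $\kappa>0$. Raise this to the power $q$, bound the supremum by a sum, and sum over $j\ge l$. By (\ref{order}) and (\ref{holder}),
$$
\mathcal E_l(\sigma_0)\le C\sum_{j\ge l}\int(\Theta_j^{\sigma_1})^qd\nu\le C\,\mathcal E_l(\sigma_1)^{1/p}\mathcal E_l(\nu)^{1/p'}.
$$

$4^\circ.$ {\it Absorption.} The constant does not depend on the discs or on $l$. So the last inequality also holds with $\sigma_i,\sigma_{i+1}$ in place of $\sigma_0,\sigma_1$. All the $\sigma_i$ have the same mass, so $S=\sup_i\mathcal E_l(\sigma_i)$ is finite by (\ref{apriori}). From $S\le CS^{1/p}\mathcal E_l(\nu)^{1/p'}$ we get $\mathcal E_l(\sigma)\le S\le C\mathcal E_l(\nu)$. Now let $l\to-\infty$. \done

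\head{Proof of Theorem 3.1} $1^\circ.$ We first show that for $0\le\phi\in L^p$,
\begin{equation}\label{weak}
\cp\{\mathcal M(I\phi)>\lambda\}\le C\lambda^{-p}\|\phi\|_p^p .
\end{equation}
For each disc $D$ centered at the origin, the function $x\mapsto\int I\phi\,d\mu_{x+D}$ is lower semicontinuous by Fatou's lemma. So the set in (\ref{weak}) is a union of open sets, one for each $D$, and any compact subset $K$ is covered by finitely many of them. We can thus choose discs $D_x$ as in Lemma 3.3 with $\int I\phi\,d\mu_{D_x}>\lambda$ for $x\in K$. For $\nu$ supported in $K$,
$$
\lambda\nu(K)\le\int I\phi\,d\sigma\le\|\phi\|_p\|I\sigma\|_{p'}\le C\|\phi\|_p\|I\nu\|_{p'} .
$$
Now (\ref{weak}) follows from Lemma 3.1(i).

$2^\circ.$ By Lemma 3.1(ii) and (iii), there is $0\le\phi_0\in L^p$ such that $|u|\le I(C|\nabla u|+\epsilon\phi_0)$ everywhere, for every $\epsilon>0$. Apply (\ref{weak}) and let $\epsilon\to0$. This proves (a). The same majorant gives $\cp\{|u|>\lambda\}\le C\lambda^{-p}\|\nabla u\|_p^p$.

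$3^\circ.$ Let $L(x)$ be the upper limit, as $r\to0$, of the supremum of the integrals in (b). For $v\in C_0^\infty(\R^k)$ we have $L\le\mathcal M(u-v)+|u-v|$. Hence $\cp\{L>\lambda\}\le C\lambda^{-p}\|\nabla(u-v)\|_p^p$. By density $L=0$ q.e., which is (b).

$4^\circ.$ In (c) we may change $u$ on a polar set so that it vanishes everywhere in $G$. Let $x$ be $m$-accessible from $G$ and satisfy (b). For all small discs $D$ centered at $x$ in the plane of the simplex, $\mu_D(G)\ge c(x)>0$. Hence $c(x)|u(x)|\le\int|u-u(x)|\,d\mu_D\to0$. \done

Taking $G=\R^k\setminus\overline\Omega$ in (c) and using Lemma 3.1(iii), we obtain the stability criterion.

\head{Corollary 3.1} Assume $(*)$. Let $\Omega$ be an open set such that q.e.\ point of $\partial\Omega$ is $m$-accessible from $\R^k\setminus\overline\Omega$. Then every $u\in W^{1,p}(\R^k)$ that vanishes a.e.\ outside $\overline\Omega$ belongs to $W^{1,p}_0(\Omega)$.

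\section{Existence of optimal shapes}

\head{Theorem 4.1} Assume $(*)$ and let $T$ be any $m$-blade. Then $\Omega\mapsto u_\Omega$ is continuous from $(\NT,\rho)$ to $W_0^{1,p}(B^*)$, and $(P)$ has a solution in every nonempty closed subclass of $\NT$.

\head{Proof} Let $\Omega_n\in\NT$, $\Omega=\Hlim\Omega_n$ and $u_n=u_{\Omega_n}$. Since $\mathcal F(u_n)\le0$, the sequence is bounded in $W_0^{1,p}(B^*)$. It suffices to show that every weakly convergent subsequence converges strongly to $u_\Omega$. So assume that $u_n\to u$ weakly.

$1^\circ.$ We claim that $u\in W_0^{1,p}(\Omega)$. Let $G$ be the largest open subset of $\R^k$ on which $u=0$ a.e. Fix $x\notin\Omega$ and take $U$ from Lemma 2.2. On each compact subset of $U$ infinitely many $u_n$ vanish a.e., hence so does $u$. Thus $U\subset G$, and $x$ is $m$-accessible from $G$. By Theorem 3.1(c), $u=0$ q.e.\ outside $\Omega$. The claim follows from Lemma 3.1(iii).

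$2^\circ.$ Each $v\in C_0^\infty(\Omega)$ lies in $C_0^\infty(\Omega_n)$ for large $n$, by Lemma 2.1. So $\limsup\mathcal F(u_n)\le\mathcal F(v)$. By density and weak lower semicontinuity,
$$
\mathcal F(u)\le\liminf\mathcal F(u_n)\le\limsup\mathcal F(u_n)\le\mathcal F(u_\Omega).
$$
By $1^\circ$ and the uniqueness of the minimizer, $u=u_\Omega$. It also follows that $\|A^{1/2}\nabla u_n\|_p\to\|A^{1/2}\nabla u\|_p$. The uniform convexity of $L^p$ gives strong convergence.

$3^\circ.$ Thus $J$ is continuous on $\NT$. By Theorem 2.1 it attains its minimum on every nonempty closed subclass. \done

\head{Remark 4.1} One may impose, for instance, an upper bound on $|\Omega|$, or membership in $\mathscr C_{M,R}$, which is closed by Theorem 2.1 of \cite{Y}. So in $\R^3$ the existence statement of \cite{Y} becomes true once any fixed exterior cusp is prescribed, provided that some admissible set remains.

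\section{Nonexistence of optimal shapes}

We first construct analogues of Nikodym's set in which capacity replaces area.

\head{Lemma 5.1} Let $1<p\le\max\{k/2,k-2\}$. There is a compact set $\mathcal S\subset\R^k\times S^{k-1}$ such that
$$
E=\{x;\ (x,e)\in\mathcal S\}\ \mbox{ is not polar},\qquad
N=\{x+te;\ (x,e)\in\mathcal S,\ 0<t\le1\}\ \mbox{ is polar}.
$$

\head{Proof} By Lemma 3.1 it is enough to find a nonzero measure $\nu$ on $E$ with $W^\nu$ bounded, and a measure $\sigma$ with $W^\sigma=\infty$ on $N$.

\medskip
{\it Case I: $p\le k/2$.} Put $d=k-1$ and $\beta=s-1$. Then $0<\beta<d$ and $\beta q\ge1$. We shall superpose pencils of lines at widely separated scales. Their vertices will be spread along each segment but kept away from its endpoint.

$1^\circ.$ {\it Parameters.} For $j\ge1$ let $\epsilon_j=2^{-j(dq+1)}$, and choose integers $L_j\ge2$ with
\begin{equation}\label{Lj}
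2^{-jq}\epsilon_j\log L_j\to\infty .
\end{equation}
Split the positive integers into consecutive blocks $\mathcal B_j$ of $L_j$ elements, and write $j(n)=j$ for $n\in\mathcal B_j$. For $n\in\mathcal B_j$ put $\lambda_n=(\epsilon_j/L_j)^{1/q}$. Let $\theta_n$, $n\in\mathcal B_j$, be equally spaced points of $[2^{1-j},2]$, including both endpoints.

Given integers $b_n\ge2$, define
$$
P_0=1,\qquad P_n=(b_1\cdots b_n)^{-d},\qquad a_n=(P_{n-1}/\lambda_n)^{1/\beta},\qquad \gamma_n=2^{-j(n)}a_n/b_n .
$$
The ratio $a_{n+1}/\gamma_n=2^{j(n)}(\lambda_n/\lambda_{n+1})^{1/\beta}b_n^{1-d/\beta}$ tends to zero as $b_n\to\infty$. So we can choose the $b_n$ such that
\begin{equation}\label{sep}
a_{n+1}\le\frac{\gamma_n}{100L_{j(n)}}\qquad\mbox{for all }n.
\end{equation}

$2^\circ.$ {\it The lines.} Take independent random variables $\omega_i$, uniform in $\{0,1\}$, and $\xi_n$, uniform in $b_n^{-1}\{0,\dots,b_n-1\}^d$. Put
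$$
\tau=\sum_{i\ge1}2^{-i}\omega_i,\qquad \tau_j=\sum_{i\le j}2^{-i}\omega_i,\qquad t_n=\tau_{j(n)}+\theta_n,\qquad
\ell(t)=\sum_{n\ge1}(t-t_n)a_n\xi_n .
$$
Let $x=(\tau,\ell(\tau))\in\R\times\R^d$, and let $e$ be the unit vector in the direction $(1,\ell')$. The pair $(x,e)$ is a continuous function on the compact space of all sequences $(\omega,\xi)$. Let $\mathcal S$ be its range. We note that
\begin{equation}\label{tail}
t_n-\tau\ge2^{-j(n)},\qquad \Big|\sum_{i>n}(t-t_i)a_i\xi_i\Big|_\infty\le4a_{n+1}\quad(0\le t\le2).
\end{equation}

$3^\circ.$ {\it $E$ is not polar.} Let $\nu$ be the law of $x$. Fix $\omega$ and let $a_{n+1}\le h<a_n$. Suppose that two sequences $\xi,\tilde\xi$ give values of $\ell(\tau)$ in the same ball of radius $h$. If they first differed at an index $i<n$, then by (\ref{sep}) and (\ref{tail}) these values would be at least $\gamma_i-8a_{i+1}\ge92a_n>2h$ apart. So they agree up to the index $n-1$, and
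$$
2^{-j(n)}a_n|\xi_n-\tilde\xi_n|_\infty\le2h+8a_{n+1}\le10h .
$$
Hence the conditional probability that $\ell(\tau)$ lies in a given ball of radius $h$ is at most $P_n(1+10h/\gamma_n)^d$. Since $\tau$ is uniform in $[0,1]$, we get for every $z\in\R^k$
$$
\frac{\nu(B(z,h))}{h^s}\le\frac{2P_n}{h^{\beta}}\Big(1+\frac{10h}{\gamma_n}\Big)^d
\le C\lambda_{n+1}\Big(\frac{a_{n+1}}h\Big)^\beta+C2^{j(n)d}\lambda_n\Big(\frac h{a_n}\Big)^{d-\beta}.
$$
The range $h\ge a_1$ contributes a bounded amount to $W^\nu$. Integrating over the other ranges gives
$$
W^\nu\le C+C\sum_n2^{j(n)dq}\lambda_n^q=C+C\sum_j2^{jdq}\epsilon_j<\infty .
$$

$4^\circ.$ {\it $N$ is polar.} Let $\sigma$ be the law of $(t,\ell(t))$, with $t$ uniform in $[0,2]$ and independent of $(\omega,\xi)$. Fix a point $z\in N$. Then $z=(t,\ell(t))$ for some $(\omega,\xi)$ and some $t\in(\tau,\tau+1]$. Let $j$ be large, so that $t-\tau_j\in[2^{1-j},2]$. For $n\in\mathcal B_j$ put
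$$
\eta_n=|t-t_n|+1/L_j\in[1/L_j,3],\qquad h_n=2\sqrt d\,a_n\eta_n .
$$
With probability $2^{-j}P_{n-1}$, a random line $\tilde\ell$ has the same $\omega_1,\dots,\omega_j$ and $\xi_1,\dots,\xi_{n-1}$ as $\ell$. It then has the same $t_1,\dots,t_n$, and
$$
|\tilde\ell(t)-\ell(t)|_\infty\le|t-t_n|a_n+8a_{n+1}\le a_n\eta_n .
$$
The slopes of all the lines are bounded, so $\sigma(B(z,h_n))\ge c2^{-j}P_{n-1}h_n$. By (\ref{sep}) the intervals $[h_n,2h_n]$, $n\in\mathcal B_j$, are disjoint. Using $\beta q\ge1$ and $\eta_n\le3$, we find
$$
W^\sigma(z)\ge c\sum_{n\in\mathcal B_j}\big(2^{-j}\lambda_n\eta_n^{-\beta}\big)^q
\ge c\,2^{-jq}\frac{\epsilon_j}{L_j}\sum_{n\in\mathcal B_j}\frac1{\eta_n}.
$$
The points $t_n$, $n\in\mathcal B_j$, have spacing at most $4/L_j$, and $t$ lies between the extreme ones. So the $i$-th smallest $\eta_n$ is at most $5i/L_j$. Thus $W^\sigma(z)\ge c2^{-jq}\epsilon_j\log L_j$ for all large $j$, and $W^\sigma(z)=\infty$ by (\ref{Lj}).

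\medskip
{\it Case II: $p\le k-2$.} Now put $d=k-2$ and $\beta=s-2$, so that $0\le\beta<d$.

$1^\circ.$ {\it A planar family.} By Nikodym's theorem \cite{Ni}, there is a set $Y$ of full measure in $(-2,2)^2$ such that each $x\in Y$ lies on a line which meets $Y$ only at $x$. Enclose $(-2,2)^2\setminus Y$ in a $G_\delta$ set $Z$ of zero area. The set
$$
\{(x,e)\in[-1,1]^2\times S^1;\ x+te\in Z\mbox{ for all }0<t\le1\}
$$
is a $G_\delta$ set, because the inclusion of a compact segment in an open set is an open condition. Its projection to $\R^2$ has positive area. By Choquet's capacitability theorem (\cite{Kec}, Section 30), applied to the outer area of the projection, it has a compact subset $\mathcal S_0$ whose projection $E_0$ has positive area.

The sets $Z_i=\{x+te;\ (x,e)\in\mathcal S_0,\ 1/i\le t\le1\}$ are compact and increasing, and have zero area. Choose $\delta_i\in(0,1)$ such that the $\delta_i$-neighbourhood $U_i$ of $Z_i$ has area at most $8^{-i}$. Then $\phi=\sum_i4^i{\bf 1}_{U_i}$ is integrable.

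$2^\circ.$ {\it A gauge.} For $0<a<1$ let $\psi_a(h)=\min\{1,(h/a)^d\}$, and put
$$
\Lambda(a,\delta)=\int_0^\delta\big(h^{-\beta}\psi_a(h)\big)^q\frac{dh}h<\infty .
$$
For fixed $\delta$ and $a\to0$ this tends to infinity, while $\Lambda(a,1)-\Lambda(a,\delta)$ stays bounded. Choose $a_i$ with $\Lambda(a_i,\delta_i)\ge\frac12\Lambda(a_i,1)\ge1$, and let
$$
\psi=\sup_i\,2^{-i}\Lambda(a_i,1)^{-1/q}\psi_{a_i}.
$$
Then $\psi$ is continuous, nondecreasing and zero only at $0$. It satisfies $\psi(2h)\le2^d\psi(h)$ and
\begin{equation}\label{gauge}
\int_0^1\big(h^{-\beta}\psi(h)\big)^q\frac{dh}h<\infty,\qquad
\int_0^{\delta_i}\big(h^{-\beta}\psi(h)\big)^q\frac{dh}h\ge2^{-iq-1}.
\end{equation}
By the intermediate value theorem there are lengths $l_0=1$, $l_{n+1}\le l_n/2$ with $\psi(l_n)=2^{-nd}\psi(1)$. Start from $[0,1]^d$, and repeatedly replace each cube of side $l_n$ by its $2^d$ corner cubes of side $l_{n+1}$. Let $K$ be the limit set and $\mu$ its natural probability measure. A ball of radius $h\in(l_{n+1},l_n]$ meets a bounded number of cubes of generation $n$. If its center lies in $K$, its dilate by $2\sqrt d$ contains a cube of generation $n+1$. Since $\psi$ is doubling, for $0<h\le1$ we get
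$$
\mu(B(y,h))\le C\psi(h)\quad(y\in\R^d),\qquad \mu(B(y,h))\ge c\psi(h)\quad(y\in K).
$$

$3^\circ.$ {\it The product.} Let $\mathcal S=\{((x,y),(e,0));\ (x,e)\in\mathcal S_0,\ y\in K\}$. Then $E=E_0\times K$ and $N=\bigcup_iZ_i\times K$. The measure $\nu=({\bf 1}_{E_0}dx)\otimes\mu$ satisfies $\nu(B(z,h))\le Ch^2\psi(h)$ for $h\le1$. So $W^\nu$ is bounded by (\ref{gauge}).

The measure $\sigma=(\phi\,dx)\otimes\mu$ satisfies $\sigma(B(z,h))\ge c4^ih^2\psi(h)$ for $z\in Z_i\times K$ and $h\le\delta_i$. By (\ref{gauge}), $W^\sigma\ge c2^{iq}$ on $Z_i\times K$. As the sets $Z_i$ increase, $W^\sigma=\infty$ on $N$. \done

The next lemma turns such a pair of sets into a problem without a solution.

\head{Lemma 5.2} Let $A$ be the identity and $f=1$. Let $E\subset B^*$ be compact and not polar, and let $N\subset\R^k$ be polar. There is an open set $G\supset N$ with the following property. Suppose that $F_1,F_2,\dots$ are compact sets, each the closure of its interior, that every $F_i\setminus G$ is polar, and that $E\subset\overline{\bigcup_iF_i}$. Put $\Omega_n=B^*\setminus(F_1\cup\dots\cup F_n)$. Then there is $g\in W_0^{1,p}(B^*)$ such that $\inf_nJ(\Omega_n)=0$, while $J(\Omega)>0$ for every open $\Omega\subset B^*$.

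\head{Proof} By interior regularity and the strong minimum principle, $u_\Omega$ is continuous and positive in $\Omega$ for every open $\Omega\subset B^*$. So $u_{B^*}\notin W_0^{1,p}(B^*\setminus E)$ by Lemma 3.1(iii). Hence
$$
\mathcal F(u_{B^*})<\alpha,\qquad\mbox{where }\alpha=\mathcal F(u_{B^*\setminus E}).
$$
Choose $v\in C_0^\infty(B^*)$ with $\mathcal F(v)<\alpha$. By Lemma 3.1(ii) there is $\zeta\in W^{1,p}(\R^k)$, equal to $1$ a.e.\ on an open set $G\supset N$, and so small that $\mathcal F((1-\zeta)v)<\alpha$.

Now let the $F_i$ be as in the statement. Then $(1-\zeta)v\in W^{1,p}_0(\Omega_n)$ for all $n$, by Lemma 3.1(iii). Let $g$ be the limit of a subsequence of $u_{\Omega_n}$, weakly in $W_0^{1,p}(B^*)$ and strongly in $L^p$. Then $\inf_nJ(\Omega_n)=0$, $g=0$ a.e.\ on each $F_i$, and $\mathcal F(g)\le\mathcal F((1-\zeta)v)<\alpha$.

Suppose that $u_\Omega=g$ for some open $\Omega$. Since $u_\Omega>0$ in $\Omega$, the set $\Omega$ misses the interior of each $F_i$. Being open, it misses the closure of their union, and hence $E$. Thus $g\in W^{1,p}_0(B^*\setminus E)$ and $\mathcal F(g)\ge\alpha$, a contradiction. \done

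\head{Theorem 5.1} Assume that $(*)$ fails, and let $A$ be the identity and $f=1$. There are a ball $B^*$, an $m$-blade $T$ and $g\in W^{1,p}_0(B^*)$ such that $(P)$ has no solution in $\NT$. For $m=1$, $T$ is a cusp of revolution.

\head{Proof} $1^\circ.$ Put $k'=k-m+1$ and $X=[0,1]^{m-1}$; the factor $X$ is omitted if $m=1$. The failure of $(*)$ means that $p\le\max\{k'/2,k'-2\}$. Take $\mathcal S,E,N$ from Lemma 5.1 in $\R^{k'}$. A set $Z\subset\R^{k'}$ is polar if and only if $Z\times X$ is polar in $\R^k$. Indeed, the Sobolev functions of Lemma 3.1(ii) can be multiplied by a cutoff in the new variables, or restricted to almost every slice. Let $B^*$ be a ball containing $E\times X$, and let $G$ be given by Lemma 5.2 for $E\times X$ and $N\times X$.

$2^\circ.$ {\it The obstacles.} For $0<t\le1$ the set $N_t=\{x+t'e;\ (x,e)\in\mathcal S,\ t\le t'\le1\}$ is compact. So
$$
\delta(t)=\min\{1,\dist(N_t\times X,\R^k\setminus G)\}
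$$
is positive and nondecreasing. The function $\chi(t)=\frac12\int_0^t\delta(t')\,dt'$ is convex and Lipschitz, with $\chi(0)=0$ and $0<\chi(t)<\min\{t,\delta(t)\}$ for $t>0$. Put
$$
H=\{(t,y)\in\R\times\R^{k'-1};\ 0\le t\le1,\ |y|\le\chi(t)\}.
$$
Choose a dense sequence $(x_i,e_i)$ in $\mathcal S$, and orthogonal maps $O_i$ of $\R^{k'}$ that send $(1,0)$ to $e_i$. Let $F_i=(x_i+O_iH)\times X$. Then $F_i\setminus G$ lies in the polar set $\{x_i\}\times X$, and the $F_i$ satisfy all the hypotheses of Lemma 5.2.

$3^\circ.$ {\it The blade.} For small $c\in(0,\frac12)$ put
$$
T'=\{(t,y);\ 0<t<c,\ |y|<c\chi(t)\},\qquad T=T'\times(0,\tfrac12)^{m-1}.
$$
Then $T$ is an $m$-blade. We claim that for each $z=(t,y)\in H$ there is an orthogonal map $O$ with $z+OT'\subset H$. If $t\le\frac12$ we take the identity, since $\chi(t)+\chi(t')\le\chi(t+t')$. The part $H\cap\{t\ge\frac12\}$ is the closure of a bounded Lipschitz domain, so it has a uniform interior cone property. This covers the remaining points when $c$ is small, because $T'\subset\{0<t<c,\ |y|<ct\}$.

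Using also reflections in the last $m-1$ coordinates, we see that each $z\in F_i$ has a copy $z+OT$ inside $F_i$. Each $z\in\partial B^*$ has such a copy outside $B^*$, since $T$ lies in the half-space $t>0$. Hence $\Omega_n\in\NT$ for all $n$. By Lemma 5.2, for a suitable $g$ the infimum of $J$ over $\NT$ is zero and is not attained. \done

\head{Remark 5.1} Condition $(*)$ was not used in deducing (b) from (a), (c) from (b), or Theorem 4.1 from (c). So all three parts of Theorem 3.1 are false when $(*)$ fails. In that range some blades, such as open cones, still give existence. We do not characterize them.

\head{Remark 5.2} The same results settle the analogue for $p$-capacity, $1<p<k$, of the line segment extension problem of \cite{Kel}. Extending the segments of a polar union to full lines always gives a polar set if and only if $p>\max\{k/2,k-2\}$. Indeed, if $I\phi=\infty$ on the segments, then $\mathcal M(I\phi)=\infty$ on the lines, and (\ref{weak}) applies with $m=1$. The converse is Lemma 5.1.

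\medskip
Finally we return to the class of \cite{Y}. Write $d(x)=\dist(x,\partial\Omega)$. The class $\mathscr C_{M,R}$ consists of the open sets $\Omega\subset B^*$ that contain a ball of radius $R$, and in which any two points $x,y$ lie in a connected compact subset where $d\ge\min\{d(x),d(y)\}/M$. The following result disproves Theorem 3.1 of \cite{Y}. It does not affect the compactness theorem of that paper.

\head{Theorem 5.2} Let $k\ge3$, $p=2$, $B^*=B(0,1)$, $M>1$ and $0<R<1$. Let $A$ be the identity and $f=1$. There is $g\in H_0^1(B^*)$ such that $(P)$ has no solution in $\mathscr C_{M,R}$.

\head{Proof} Let $a=\max\{R,1/M\}$, and let $\{e_i\}$ be dense in $S^{k-1}$. The sphere $E=\{|x|=a\}$ is not polar. The countable union of segments $N=\{te_i;\ a\le t\le1,\ i\ge1\}$ is polar, since $k\ge3$. Take $G$ from Lemma 5.2, and choose $\epsilon_i>0$ so small that
$$
F_i=\{te;\ a\le t\le1,\ e\in S^{k-1},\ |e-e_i|\le\epsilon_i\}\subset G .
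$$
By that lemma it suffices to check that $\Omega_n\in\mathscr C_{M,R}$.

The set $\Omega_n$ contains $B(0,a)$ and is star-shaped about the origin. Let $x\in\Omega_n$. For $1/M\le t\le1$, star-shapedness gives $d(tx)\ge td(x)\ge d(x)/M$. For $0\le t<1/M$,
$$
d(tx)\ge a-t|x|\ge(1-|x|)/M\ge d(x)/M .
$$
So for $x,y\in\Omega_n$ the set $[x,0]\cup[0,y]$ has the required property. \done

\end{document}
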